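\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Corollary}{Corollary}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\GF}{\mathbf{GF}(q)}
\newcommand{\mb}[1]{\mathbf{#1}}

\begin{document}
\title{A Short Proof of the Secrecy Criterion for Multi-User Linearly-Separable\\ Distributed Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-user linearly-separable distributed computing, the linearly independent requests of $K$ users form a matrix $\mb{F}=\mb{DE}$, where $\mb{E}$ tells the servers what to compute and each user decodes with its own row of $\mb{D}$. For i.i.d.\ uniform or Gaussian messages, Jafarpisheh, Khalesi and Elia showed that common randomness can make such a scheme secret if and only if, for every user, the columns of $\mb{D}$ that belong to the servers it does not hear have rank at least $K-1$. The leakage is then zero over finite fields, and obeys an explicit bound over the reals.

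We give a short, self-contained proof of this theorem, with the same bound. Achievability takes (i) one back substitution and (ii) one use of the fact that conditioning does not increase entropy, which serves both kinds of field at once. The proof needs no duality of null spaces, no determinant and no matrix inverse. The converse, with the decoding matrix kept fixed, dispenses with the original non-degeneracy assumption on $\mb{E}$ and also covers non-linear server responses.
\end{abstract}

\section{Introduction}
When several users share a pool of servers, each user typically receives several responses in order to form a single value. The surplus can reveal data that the user has no right to see. The servers can mask their responses with common randomness, but the masks must cancel in the decoder of every user, and this may leave too little freedom to hide the rest.

The main theorem of Jafarpisheh, Khalesi and Elia~\cite[Theorem~2]{jke} says exactly when enough freedom remains, over both $\GF$ and $\mathbb{R}$. The theorem and the masking scheme are theirs. The purpose of this paper is to give a simpler proof.

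\subsection{Linearly Separable Computation}
In the framework of~\cite{ke}, $N$ servers compute parts of a message vector $\mb{w}\in\mathbb{F}^L$, and user $k\in[K]$ wants the $k$-th entry of $\mb{Fw}$. A scheme is a factorization $\mb{F}=\mb{DE}$. Server $n$ sends the $n$-th entry of $\mb{Ew}$, and user $k$ combines the responses with the coefficients in row $k$ of $\mb{D}$. A user hears only those servers whose coefficient in its row is nonzero.

Thus the servers that a user does not hear are absent from its decoding equation. The rank criterion of~\cite{jke} says that these servers can, on their own, balance the equations of all the other users. Our proof starts from this reading.

\subsection{Related Works}
Secrecy in linearly separable computation was studied for one user in~\cite{wan}, and more recently for hierarchical networks in~\cite{zhang}. Users who each read a subset of nodes also appear in multi-user secret sharing~\cite{sm,kmm,wlk}. For the theorem considered here, the only proof of the complete statement that we know is the one in~\cite{jke}.

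Its finite-field half is close to classical work. Over $\GF$, masking along $\mathrm{Null}(\mb{D})$ is the coset code of Ozarow and Wyner~\cite{ow}, with parity-check matrix $\mb{D}$ and secret $\mb{Fw}$. They express the equivocation through the rank of the unobserved columns (see also~\cite[Section~V]{ess}), and the finite-field criterion for this mask can be deduced from that computation. Null-space masks are also used for secure aggregation in~\cite{ys}. Over the reals, the leakage of Gaussian masks has been bounded through the capacity of multi-antenna channels~\cite{sma1,sma2}. We use none of these results.

The devices that we do use are elementary and not new. Completing a partial vector to a null vector is the usual way to prove privacy in linear secret sharing~\cite{kw}, and a uniform mask is a one-time pad~\cite{shannon}. Enlarging a Gaussian covariance by adding independent noise is familiar from degraded broadcast channels~\cite{ct}. The idea of discarding one response of each user, and the attack behind the converse, come from~\cite{jke}.

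\subsection{Main Contributions}
Under the model of Section~\ref{sec:model}, we contribute the following.
\begin{itemize}
\item \textbf{Direct use of the rank condition:} One back substitution shows that the masks on all but one of a user's responses can take arbitrary values. This replaces the two duality arguments in the achievability proof of~\cite{jke}.
\item \textbf{One leakage estimate for both fields:} We add independent noise to these responses until they are distributed as a scalar multiple $t$ of their own mask. The leakage is then at most $\log t$ per response. Over $\GF$ we have $t=1$, and over $\mathbb{R}$ we obtain exactly the bound of~\cite{jke}.
\item \textbf{Converse with fewer assumptions:} If the rank condition fails, the decoding equations alone give some user a combination of the other users' values. The way in which the responses were produced plays no role.
\end{itemize}

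Section~\ref{sec:model} fixes the model and Section~\ref{sec:main} states the theorem. Section~\ref{sec:ach} proves achievability, and Section~\ref{sec:concl} concludes. The converse is in Appendix~\ref{app:conv}. Appendix~\ref{app:form}, on which the proof does not depend, matches our formulation to that of~\cite{jke}.

\section{System Model}
\label{sec:model}
Let $\mathbb{F}$ be $\GF$ or $\mathbb{R}$. We fix a \emph{request matrix} $\mb{F}\in\mathbb{F}^{K\times L}$ of rank $K$, and a factorization $\mb{F}=\mb{DE}$ into a \emph{decoding matrix} $\mb{D}\in\mathbb{F}^{K\times N}$ and an \emph{encoding matrix} $\mb{E}\in\mathbb{F}^{N\times L}$. The $k$-th rows of $\mb{F}$ and $\mb{D}$ are $\mb{f}_k\T$ and $\mb{d}_k\T$.

The message vector $\mb{w}$ and the servers' common randomness $\mb{c}$ are independent, and each has i.i.d.\ entries. Over $\GF$ the entries are uniform. Over $\mathbb{R}$ they are $\mathcal{N}(0,\sigma_w^2)$ and $\mathcal{N}(0,\sigma_c^2)$ respectively, with $\sigma_w,\sigma_c>0$. For a \emph{coefficient matrix} $\mb{C}$, the responses are
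\begin{align}
\mb{A}=[A_1,\ldots,A_N]\T=\mb{Ew}+\mb{Cc}.
\label{eq:resp}
\end{align}

User $k$ requests $Z_k=\mb{f}_k\T\mb{w}$. It hears the servers in the support $\mathcal{T}_k=\mathrm{Sup}(\mb{d}_k\T)$, whose size is the Hamming weight $\alpha_k=w_{\mathsf{H}}(\mb{d}_k\T)\geq1$, and so it observes $\mathcal{A}_k=(A_n)_{n\in\mathcal{T}_k}$. It decodes with $\mb{d}_k\T$, so the \emph{correctness condition} is
\begin{align}
\mb{DA}=\mb{Fw}.
\label{eq:correct}
\end{align}
The \emph{leakage} to user $k$ is
\begin{align}
\mathcal{L}_k=I(\mb{w};\mathcal{A}_k\mid Z_k).
\label{eq:leak}
\end{align}

\begin{Definition}
The scheme \emph{can provide data secrecy} if, for some $\mb{C}$, the responses~\eqref{eq:resp} satisfy~\eqref{eq:correct} and the following holds. Over $\GF$, $\mathcal{L}_k=0$ for all $k$. Over $\mathbb{R}$, for every $\varepsilon>0$ there is a $\sigma_c^2$ with $\mathcal{L}_k\leq\varepsilon$ for all $k$.
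\end{Definition}

We write $h$ for Shannon entropy over $\GF$ and for differential entropy over $\mathbb{R}$, and use only its basic rules~\cite[Chs.~2 and~8]{ct}. Translation does not change $h$, conditioning does not increase it, and $h(t\mb{y})=h(\mb{y})+m\log t$ for $\mb{y}$ in $\mathbb{R}^m$ and $t>0$. The notation $\mb{G}\preceq\mb{H}$ means that $\mb{H}-\mb{G}$ is positive semi-definite.

\section{Main Results}
\label{sec:main}
Let $\mb{D}_{\mathrm{Red},k}$ be $\mb{D}$ without the columns indexed by $\mathcal{T}_k$. The following is~\cite[Theorem~2]{jke}, with a slightly stronger converse.

\begin{Theorem}
\label{thm:main}
In the model of Section~\ref{sec:model}, the scheme can provide data secrecy if and only if
\begin{align}
\mathrm{Rank}(\mb{D}_{\mathrm{Red},k})\geq K-1
\label{eq:rank}
\end{align}
for all $k\in[K]$. More precisely, the following hold for each $k$.

(i) Suppose that~\eqref{eq:rank} holds, and let the columns of $\mb{C}$ be any basis of $\mathrm{Null}(\mb{D})$. Then~\eqref{eq:correct} holds, $\mathcal{L}_k=0$ over $\GF$, and over $\mathbb{R}$,
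\begin{align}
\mathcal{L}_k\leq\frac{\alpha_k-1}{2}\log\left(1+M_k\frac{\sigma_w^2}{\sigma_c^2}\right),
\label{eq:bound}
\end{align}
where
\[
M_k=\frac{\lambda_{\max}(\mb{X}_k\mb{X}_k\T)}{\lambda_{\min}(\mb{Y}_k\mb{Y}_k\T)}.
\]
Here $\mb{X}_k=\mb{E}(\mathcal{S}_k,:)$ and $\mb{Y}_k=\mb{C}(\mathcal{S}_k,:)$, and $\mathcal{S}_k\subseteq\mathcal{T}_k$ indexes any maximal linearly independent set of rows of $\mb{C}(\mathcal{T}_k,:)$. If $\alpha_k=1$, the right side of~\eqref{eq:bound} is read as $0$.

(ii) Suppose that~\eqref{eq:rank} fails. Then every random vector $\mb{A}$ that satisfies~\eqref{eq:correct}, whether or not it has the form~\eqref{eq:resp}, gives $\mathcal{L}_k\geq\log q$ over $\GF$ and $\mathcal{L}_k=\infty$ over $\mathbb{R}$.
\end{Theorem}

\begin{IEEEproof}
List user $k$ first among the users, and $\mathcal{T}_k$ first among the servers. Then
\begin{align}
\mb{D}=\begin{bmatrix}\mb{u}\T&\mb{0}\T\\ \mb{P}&\mb{Q}\end{bmatrix},
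\label{eq:block}
\end{align}
where $\mb{u}\in\mathbb{F}^{\alpha_k}$ has no zero entry. The right block column is $\mb{D}_{\mathrm{Red},k}$. Hence~\eqref{eq:rank} says that the $K-1$ rows of $\mb{Q}$ are independent or, equivalently, that $\mb{Q}$ maps onto $\mathbb{F}^{K-1}$.

From this, part~(i) is proved in Section~\ref{sec:proof} and part~(ii) in Appendix~\ref{app:conv}. Together they give the criterion, because the right side of~\eqref{eq:bound} tends to $0$ as $\sigma_c^2\to\infty$.
\end{IEEEproof}

The bound of~\cite[Theorem~1]{jke} on the \emph{communication cost} $\delta=\sum_k\alpha_k/(KN)$ follows at once.

\begin{Corollary}
If the scheme can provide data secrecy, then $\delta\leq1-\frac{K-1}{N}$.
\end{Corollary}

\begin{IEEEproof}
The matrix $\mb{D}_{\mathrm{Red},k}$ has $N-\alpha_k$ columns, so~\eqref{eq:rank} gives $\alpha_k\leq N-K+1$ for every $k$.
\end{IEEEproof}

\section{Achievable Design}
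\label{sec:ach}
We first run the argument on the example of~\cite{jke}, and then recall the general scheme and prove part~(i). The proof does not rely on the example.

\subsection{Example Scheme}
\begin{Example}
Work over $\mathbb{R}$, and consider user $1$ of~\cite[Example~1]{jke}, where
\[
\mb{D}=\left[\begin{array}{ccc|ccc}
2&1&-1&0&0&0\\ \hline
0&1&1&1&0&0\\
0&0&1&0&3&0\\
0&0&0&1&1&1
\end{array}\right].
\]
We look for a mask $\mb{x}$ with $\mb{Dx}=\mb{0}$, starting from $x_2=C_1$ and $x_3=C_2$. The first row gives $x_1=(C_2-C_1)/2$. The unheard servers then settle the other rows, with $x_4=-C_1-C_2$, $x_5=-C_2/3$ and $x_6=C_1+4C_2/3$.

Given $Z_1=2A_1+A_2-A_3$, the response $A_1$ is redundant. With the encoding matrix of that example, the other two are
\begin{align*}
A_2&=W_1-2W_3+3W_4+C_1,\\
A_3&=W_3+3W_4+W_5+C_2.
\end{align*}
Their message part has covariance $\sigma_w^2\left[\begin{smallmatrix}14&7\\7&11\end{smallmatrix}\right]\preceq M_1\sigma_w^2\mb{I}$, where $M_1\approx19.66$. Add independent Gaussian noise that makes up the difference. The result is distributed as $t\,(C_1,C_2)$, with $t^2=1+M_1\sigma_w^2/\sigma_c^2$. So the messages raise the entropy of the pair by at most $2\log t$, which is~\eqref{eq:bound}.
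\end{Example}

\subsection{General Scheme}
As in~\cite{jke}, take any basis of $\mathrm{Null}(\mb{D})$ as the columns of $\mb{C}$, and let the servers send~\eqref{eq:resp}. Every server computes the same messages and serves the same users as before, so the computation and communication costs do not change.

\subsection{Achievability Proof of Theorem~\ref{thm:main}}
\label{sec:proof}
\subsubsection{Verifying correctness}
Since $\mb{DC}=\mb{0}$, we have $\mb{DA}=\mb{DEw}=\mb{Fw}$.

\subsubsection{Verifying data secrecy}
If $\alpha_k=1$, the user sees only a multiple of $Z_k$, and $\mathcal{L}_k=0$. Assume that $m=\alpha_k-1\geq1$. Choose any $n\in\mathcal{T}_k$, and put $\mathcal{S}=\mathcal{T}_k\setminus\{n\}$, $\mb{X}=\mb{E}(\mathcal{S},:)$ and $\mb{Y}=\mb{C}(\mathcal{S},:)$. The responses from $\mathcal{S}$ form the vector
\[
\mb{r}=\mb{Xw}+\mb{Yc}.
\]

\textbf{Step 1 (Back substitution):}
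Prescribe the entries of $\mb{x}\in\mathbb{F}^N$ on $\mathcal{S}$ arbitrarily, and solve $\mb{Dx}=\mb{0}$ using~\eqref{eq:block}. Choose $x_n$ to satisfy the first equation, which is possible because $\mb{u}$ has no zero entry. Then choose the entries outside $\mathcal{T}_k$ to satisfy the others, which is possible because $\mb{Q}$ is onto. The solution lies in the column space of $\mb{C}$, so $\mb{Y}$ maps onto $\mathbb{F}^m$.

Thus any $m$ rows of $\mb{C}(\mathcal{T}_k,:)$ are independent. All $m+1$ rows are not, since $\mb{u}\T\mb{C}(\mathcal{T}_k,:)=\mb{0}\T$. The sets $\mathcal{S}_k$ in the theorem are therefore exactly our sets $\mathcal{S}$.

\textbf{Step 2 (Padding):}
We find a scalar $t$ and a random vector $\mb{v}$, independent of $(\mb{w},\mb{c})$, such that
\begin{align}
\mb{r}+\mb{v}\ \text{ has the same distribution as }\ t\,\mb{Yc}.
\label{eq:pad}
\end{align}
Over $\GF$, Step~1 shows that $\mb{Yc}$ is uniform. It is independent of $\mb{w}$, so $\mb{r}$ is uniform too. Take $t=1$ and $\mb{v}=\mb{0}$.

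Over $\mathbb{R}$, Step~1 shows that $\mb{YY}\T$ is positive definite, and the definition of $M_k$ gives
\[
\mb{XX}\T\preceq\lambda_{\max}(\mb{XX}\T)\,\mb{I}\preceq M_k\mb{YY}\T.
\]
So we may take $\mb{v}\sim\mathcal{N}\big(\mb{0},\sigma_w^2(M_k\mb{YY}\T-\mb{XX}\T)\big)$. Then $\mb{r}+\mb{v}$ is a centered Gaussian vector with covariance $(\sigma_c^2+M_k\sigma_w^2)\mb{YY}\T$, and~\eqref{eq:pad} holds with $t=(1+M_k\sigma_w^2/\sigma_c^2)^{1/2}$.

\textbf{Step 3 (Leakage):}
The omitted response $A_n$ is determined by $\mb{r}$ and $Z_k=\mb{u}\T\mathcal{A}_k$, and $Z_k$ is determined by $\mb{w}$. Hence
\begin{align}
\mathcal{L}_k&=h(\mb{r}\mid Z_k)-h(\mb{r}\mid\mb{w})\nonumber\\
&=h(\mb{r}+\mb{v}\mid Z_k,\mb{v})-h(\mb{Yc})\nonumber\\
&\leq h(t\,\mb{Yc})-h(\mb{Yc}).
\label{eq:chain}
\end{align}
The second line uses independence and translation. The third drops the conditioning and applies~\eqref{eq:pad}. Over $\mathbb{R}$ all terms are finite, as each is the entropy of a Gaussian law with covariance at least $\sigma_c^2\mb{YY}\T$. The last line of~\eqref{eq:chain} equals $0$ over $\GF$, and $m\log t$ over $\mathbb{R}$, which is~\eqref{eq:bound}. This proves part~(i).\hfill$\blacksquare$

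\subsection{Comparison with Earlier Proofs}
The achievability proof in~\cite{jke} argues twice by contradiction, in Section~IV-C and in Lemma~2 there. Each time it identifies $\mathrm{Null}(\mb{C}\T)$ with the row space of $\mb{D}$ and counts dimensions. Step~1 replaces both arguments by solving a block triangular system.

For $\mathbb{R}$,~\cite[Appendix~D]{jke} then evaluates two Gaussian entropies as determinants, inverts $\mb{YY}\T$, factors a determinant into eigenvalues, and bounds the largest eigenvalue of a matrix product. Padding removes this computation, because the two vectors compared at the end of~\eqref{eq:chain} differ by a scalar and neither entropy has to be evaluated. We also never take the differential entropy of the full vector $\mathcal{A}_k$, which has no density given $Z_k$. For $\GF$, the same three lines bound the mutual information itself, whereas~\cite{jke} argues by excluding further decodable linear combinations.

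One could instead assemble a proof from the literature, using the equivocation formula of~\cite{ow,ess} over $\GF$ and a channel capacity bound over $\mathbb{R}$. That route needs a separate result for each field. Over $\mathbb{R}$ it also still needs the conclusion of Step~1, and the passage from a determinant to $M_k$.

\section{Conclusions}
\label{sec:concl}
The secrecy criterion of~\cite{jke} comes down to an alternative for the block $\mb{Q}$ in~\eqref{eq:block}. If its rows are dependent, the user can combine the other users' decoding equations and learn a second value. If they are independent, the user's masks are constrained only by its own equation, and a single entropy inequality gives both zero leakage for uniform finite-field masks and the explicit bound in the Gaussian model.

\appendices
\section{Converse Proof of Theorem~\ref{thm:main}}
\label{app:conv}
If~\eqref{eq:rank} fails, then $\mb{b}\T\mb{Q}=\mb{0}\T$ for some nonzero $\mb{b}=(b_j)_{j\neq k}$. Combining the other users' equations in~\eqref{eq:correct} with these coefficients gives
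\[
\mb{b}\T\mb{P}\mathcal{A}_k=\mb{g}\T\mb{w},\qquad \mb{g}=\sum_{j\neq k}b_j\mb{f}_j.
\]
The rows of $\mb{F}$ are independent, so $\mb{g}$ is not a multiple of $\mb{f}_k$.

Thus $U=\mb{g}\T\mb{w}$ is a function of $\mb{w}$ and also of $\mathcal{A}_k$. Over $\GF$, it is uniform given $Z_k$, so $\mathcal{L}_k\geq H(U\mid Z_k)=\log q$. Over $\mathbb{R}$, it is Gaussian with positive variance given $Z_k$. Quantizing it into $p$ conditionally equiprobable cells gives $\mathcal{L}_k\geq\log p$ for every $p$, so $\mathcal{L}_k=\infty$. This proves part~(ii).\hfill$\blacksquare$

\section{Relation to the Original Formulation}
\label{app:form}
\textbf{Leakage:} In~\cite{jke} the leakage is written $I(\mathcal{W};\mathcal{A}_k,\mb{f}_k\mid Z_k)$, where $\mathcal{W}$ is the set of messages. The theorem concerns a given factorization, so $\mb{f}_k$ is a constant and this is~\eqref{eq:leak}. If the requests and the factorization are drawn independently of $(\mb{w},\mb{c})$, the theorem applies conditionally on them.

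\textbf{Correctness:} In~\cite{jke}, user $k$ must decode with $\mb{d}_k\T$, and the proofs use this in the form $\mb{DC}=\mb{0}$, which is~\eqref{eq:correct}. The condition displayed there asks only that $Z_k$ be a function of $\mathcal{A}_k$. The two agree under the non-degeneracy assumption of~\cite{jke} that $\mb{E}(\mathcal{T}_k,:)$ has independent rows. Indeed, $Z_k$ and $\mathcal{A}_k$ are linear in the uniform or Gaussian vector $(\mb{w},\mb{c})$, so such a function can be taken linear, say $Z_k=\mb{a}\T\mathcal{A}_k$. Then $\mb{a}\T\mb{E}(\mathcal{T}_k,:)=\mb{f}_k\T=\mb{u}\T\mb{E}(\mathcal{T}_k,:)$, which forces $\mb{a}=\mb{u}$.

\textbf{Choice of $\mb{C}$:} Like~\cite{jke}, we proved~\eqref{eq:bound} for a basis of $\mathrm{Null}(\mb{D})$. It also holds for every real $\mb{C}$ with $\mb{DC}=\mb{0}$ and $\mathcal{L}_k<\infty$. To see this, subtract from each response in $\mathcal{T}_k\setminus\mathcal{S}_k$ the combination of responses in $\mathcal{S}_k$ that has the same mask. What remains is a linear function of $\mb{w}$ known to the user, and by the last paragraph of Appendix~\ref{app:conv} it is a multiple of $Z_k$. So $Z_k$ and the responses in $\mathcal{S}_k$ determine $\mathcal{A}_k$. If $\mathcal{S}_k$ is empty, then $\mathcal{L}_k=0$. Otherwise Steps~2 and~3 apply with $m=|\mathcal{S}_k|\leq\alpha_k-1$.

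\end{document}
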